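# AN ASYMPTOTICALLY TIGHT BAYESIAN CRAMÉR-RAO BOUND FOR THE FACTORIZED MODEL UNDER SENSING OPERATORS WITH FEW FOUR-CYCLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reconstruction of a matrix with Gaussian factors from noisy linear measurements taken by a given operator. We assume that the signal-to-noise ratios per row, column and measurement are bounded. We also assume that one fourth-order trace sum, which counts four-cycles in matrix completion, is of smaller order than its trivial bound. The operator may be deterministic and anisotropic, and the rank may grow. Under these assumptions we derive an asymptotic Bayesian Cramér-Rao bound from a matrix fixed-point iteration, prove that the posterior mean attains it in the measured directions, and obtain the mutual information. At sublinear rank, the bound is attained for the whole matrix once an arbitrarily weak observation of all entries is added.

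***Index Terms*—** Low-rank matrix reconstruction, Bayesian Cramér-Rao bounds, minimum mean square error, deterministic sensing operators.

## 1. INTRODUCTION

Low-rank matrix reconstruction asks for an estimate of $X\in\mathbb R^{p\times q}$ from

$$y=A\,\mathrm{vec}(X)+n,\qquad y_k=\mathrm{tr}(A_k^\top X)+n_k,\quad k=1,\dots,m, \tag{1}$$

where $n\sim\mathcal N(0,\beta^{-1}I_m)$. Sundin, Chatterjee and Jansson [1] computed Bayesian Cramér-Rao bounds (BCRB) for a general operator $A$ and the factorized model $X=LR^\top$. Their bounds lay far below the errors of practical estimators. This left open what the correct benchmark for a given operator is.

Exact answers are known for special operators. At fixed rank they cover full observation [2] and block noise profiles [3, 4]. General variance profiles are studied in [5] and rotationally invariant noise in [6]. In all these works the signal-to-noise ratio (SNR) of one measurement tends to zero. When it stays of order one, so that $m$ is comparable to the number of unknowns, replica predictions exist for i.i.d. operators [7, 8]. A proof for independent isotropic measurements at rank proportional to the dimension is given in [9].

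Here we treat every operator that satisfies the two explicit conditions (3) and (4) below, in both SNR regimes. We construct a BCRB whose weights depend on the data, and we show that it is asymptotically the exact Bayes error in the measured directions. We also show that the equations defining it have no first-order phase transition.

The proof borrows several ideas. Data-dependent weights go back to [10, 11]; see also [12]. Our iteration is a matrix version of the state evolution in [7, 8]. Tree expansions of message passing appear in [13, 14], and dual certificates against low-degree estimators in [15]. Condition (4) plays the role of melonic dominance in tensor models [16] and of intrinsic freeness for random matrices [17]. Attainment follows from an area argument in the spirit of [18, 19].

### 1.1. Notations

The Euclidean and Frobenius norms are written $\|\cdot\|$. The operator, nuclear and Schatten-4 norms are $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_{S_4}$. We put $N=r(p+q)$. The error matrix of an estimator $\hat X$ is $C_\epsilon=\mathbb E[\epsilon\epsilon^\top]$, where $\epsilon=\mathrm{vec}(\hat X-X)$.

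Asymptotic statements concern an arbitrary sequence of problems, so they are uniform over problems satisfying the assumptions. In a matrix equation or inequality, $o(N)$ denotes a matrix of **nuclear norm** $o(N)$.

### 1.2. The factorized model

Let $r\le\min(p,q)$ and

$$X=LR^\top=\sum_{i=1}^r l_ir_i^\top,\qquad l_i\sim\mathcal N(0,\gamma_i^{-1}I_p),\quad r_i\sim\mathcal N(0,\gamma_i^{-1}I_q), \tag{2}$$

with independent columns. The noise precision $\beta$ is known. Until Section 2.5 the $\gamma_i$ are known too, and units are chosen so that $\gamma_i\ge1$. For a fixed $K\ge1$ we assume

$$\beta\Big\|\sum_kA_kA_k^\top\Big\|_{op}\le K,\qquad \beta\Big\|\sum_kA_k^\top A_k\Big\|_{op}\le K,\qquad \beta r\|A\|_{op}^2\le K, \tag{3}$$

$$\eta:=\frac{\beta^4r}{p+q}\sum_{k_1,\dots,k_4}\big(\mathrm{tr}\,A_{k_1}A_{k_2}^\top A_{k_3}A_{k_4}^\top\big)^2\longrightarrow0. \tag{4}$$

Condition (3) bounds the SNR per row, column and measurement. It already implies $\eta\le K^4$, by (13) below. Examples are given in Section 3.1.

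The proofs use whitened variables. With $\Gamma=\mathrm{diag}(\gamma)$, the vectors $w_1=\mathrm{vec}(L\Gamma^{1/2})$, $w_2=\mathrm{vec}(R\Gamma^{1/2})$ and $z=\sqrt\beta n$ are independent standard Gaussians. Define

$$T_{ijk}=\sqrt\beta\,[\Gamma^{-1}\otimes A_k]_{ij}.$$

We say that the three indices have *colours* 1, 2 and 3. Let $T_c$ be the unfolding whose rows are indexed by colour $c$, and write $T(f,g)=T_c(f\otimes g)$ for vectors of the other two colours. Kronecker factors are always placed according to colour. Then

$$\sqrt\beta\,y=T(w_1,w_2)+z,\qquad \|T_c\|_{op}^2\le K,\qquad\|T\|^2\le KN. \tag{5}$$

A *test operator* is a matrix $A'$ with $pq$ columns that satisfies (3) with $\beta=1$. Its tensor $T'$, formed with $\beta=1$, obeys the same norm bounds.

### 1.3. The Bayesian Cramér-Rao bound

A BCRB is a covariance inequality between the error and a weighted score, which has conditional mean zero given the data [10, 11]. We need an approximate form.

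**Proposition 1.** *Let $x,\psi$ be random vectors with $\mathbb E\|x\|^2=O(N)$ and $\mathbb E\|\mathbb E[\psi\,|\,\mathrm{data}]\|^2=o(N)$. Suppose that $\mathbb E[x\psi^\top]$ and $\mathbb E[\psi\psi^\top]$ both equal $M+o(N)$, with $M$ symmetric. Then every estimator of $x$ has error matrix $\succeq M-o(N)$.*

*Proof.* It suffices to treat the posterior mean $\hat x$. Cauchy-Schwarz gives $\mathbb E[\hat x\psi^\top]=o(N)$. Now expand $\mathbb E[(x-\hat x-\psi)(x-\hat x-\psi)^\top]\succeq0$. ■

## 2. A TIGHT BCRB FOR THE FACTORIZED MODEL

Start from $Q_i^L=I_p$ and $Q_i^R=I_q$ for $i=1,\dots,r$. Repeat the following steps, updating all $2r$ matrices simultaneously:

$$
\begin{aligned}
\Sigma&=\sum_{i}\gamma_i^{-2}\big(I_{pq}-Q_i^R\otimes Q_i^L\big),\qquad W=(I_m+\beta A\Sigma A^\top)^{-1},\\
Q_i^L&\leftarrow I_p-\Big(I_p+\beta\gamma_i^{-2}\sum_{k,l}W_{kl}A_kQ_i^RA_l^\top\Big)^{-1},\\
Q_i^R&\leftarrow I_q-\Big(I_q+\beta\gamma_i^{-2}\sum_{k,l}W_{kl}A_k^\top Q_i^LA_l\Big)^{-1}.
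\end{aligned}\tag{6}
$$

The iterates decrease to a limit, at a dimension-free rate given in Proposition 2. At the limit, set

$$B=(\Sigma^{-1}+\beta A^\top A)^{-1},\qquad F=-\log\det W-\sum_Q\big(\log\det(I-Q)+\mathrm{tr}\,Q\big), \tag{7}$$

where $Q$ runs over the $2r$ matrices.

**Theorem 1.** *Assume (3) and (4).*

*(i) For every estimator and every test operator $A'$,*
$$A'C_\epsilon A'^\top\succeq A'BA'^\top-o(N).$$
*In particular, $\mathbb E\|\hat X-X\|^2\ge\mathrm{tr}\,B-o\big(r(p+q)^2\big)$.*

*(ii) The posterior mean satisfies $\beta AC_\epsilon A^\top=\beta ABA^\top+o(N)$.*

*(iii) The mutual information is $I(X;y)=F/2+o(N)$.*

*(iv) Let $r=o(p+q)$ and fix any $\kappa>0$. If every entry of $X$ is also observed in independent Gaussian noise of variance $(p+q)/\kappa$, the resulting posterior mean satisfies $\mathbb E\|\hat X-X\|^2\le\mathrm{tr}\,B+o\big(r(p+q)^2\big)$.*

For comparison, $\mathbb E\|X\|^2$ has order $r(p+q)^2$ when $p\asymp q$ and the $\gamma_i$ are bounded. The extra observation in (iv) serves to link parts of $X$ that the operator may not link. For example, entries between two components of a disconnected sampling pattern have posterior mean zero by sign symmetry.

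Sections 2.1–2.4 prove the theorem. Throughout them, $\{a,b\}=\{1,2\}$.

### 2.1. The fixed point

For a pair $Q=(Q_1,Q_2)$ with $0\preceq Q_a\preceq I$, define

$$\Omega=I-Q_1\otimes Q_2,\qquad V=T_3\Omega T_3^\top,\qquad W=(I+V)^{-1},\qquad H=T_3^\top WT_3,$$

$$G_a=T_a(Q_b\otimes W)T_a^\top,\qquad P_a=I-Q_a,\qquad \Lambda_a=P_a^{-1}-I,$$

the last when $P_a$ is invertible. Then $0\preceq G_a\preceq KI$ and $\mathrm{tr}(G_aM)=\mathrm{tr}\,H(M\otimes Q_b)$ for symmetric $M$. The matrices $G_a$ increase with $Q$. They also increase when measurements are added, because $H$ does.

Given $J_a\succeq0$, consider the equation and iteration

$$\Lambda_a=G_a(Q)+J_a,\qquad\qquad Q_a^0=I,\quad\Lambda_a^{\ell+1}=G_a(Q^\ell)+J_a. \tag{8}$$

By monotonicity, $Q^\ell$ decreases to the largest solution. For $J=0$ the iterates are block diagonal and coincide with (6). For $t\in[0,1]$ and $h\ge0$, write $Q^\ell(t,h)$ and $Q(t,h)$ for the iterates and their limit when the tensor is $\sqrt t\,T$ and $J_a=hI$.

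**Proposition 2.** *Assume (3). For $J_a\succ0$, equation (8) has exactly one solution, and $Q(t,h)$ is smooth for $h>0$. With constants depending only on $K$,*

$$
\begin{aligned}
\|Q^\ell(t,h)-Q(t,h)\|^2&=O(N/(h\ell)),&\qquad \|Q(t,h)-Q(t,0)\|^2&=O(Nh),\\
\|Q^\ell(t,0)-Q(t,0)\|^2&=O(N/\sqrt\ell),& \|Q(t,0)-Q(t',0)\|^2&=O(N|t-t'|).
\end{aligned}\tag{9}
$$

*Proof.* **Every solution is stable.** The function

$$F(Q)=\log\det(I+V)-\sum_a(\log\det P_a+\mathrm{tr}\,Q_a)$$

has gradient $\Lambda-G$. Let $Q$ solve (8) with $J_a\succeq hI$ and $h>0$, so that $0\prec Q_a\prec I$. For a symmetric direction $\delta=(\delta_1,\delta_2)$ put $E=\delta_1\otimes Q_2+Q_1\otimes\delta_2$. The second derivative in this direction is

$$F''=\sum_a\mathrm{tr}(P_a^{-1}\delta_aP_a^{-1}\delta_a)-2\,\mathrm{tr}\,H(\delta_1\otimes\delta_2)-\mathrm{tr}(HEHE).$$

Lieb's theorem [20] states that $\mathrm{tr}(Z^\top\rho_1^{1/2}Z\rho_2^{1/2})$ is jointly concave in $\rho_1,\rho_2\succeq0$ for every $Z$. Since $H\succeq0$, so is $\mathrm{tr}\,H(\rho_1^{1/2}\otimes\rho_2^{1/2})$. Take $\rho_a=Q_a^2+\varepsilon(Q_a\delta_a+\delta_aQ_a)$. Then

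$$\rho_a^{1/2}=Q_a+\varepsilon\delta_a-\tfrac12\varepsilon^2M_a+O(\varepsilon^3),$$

where $M_a\succeq0$ solves $Q_aM_a+M_aQ_a=2\delta_a^2$. Concavity and $G_a\preceq\Lambda_a-hI$ give

$$2\,\mathrm{tr}\,H(\delta_1\otimes\delta_2)\le\sum_a\mathrm{tr}(G_aM_a)\le\sum_a\mathrm{tr}\big((P_a^{-1}-hQ_a^{-1})\delta_a^2\big).$$

Next, $\|T_3\Omega^{1/2}\|_{op}^2\le K$ implies $H\preceq\theta\Omega^{-1}$ with $\theta=K/(K+1)$. Also $\Omega\succeq P_1\otimes Q_2+Q_1\otimes P_2$. The map $(Y,S)\mapsto YS^{-1}Y$ is subadditive for symmetric $Y$ and $S\succ0$, as one sees from Schur complements. Hence

$$E\Omega^{-1}E\preceq\delta_1P_1^{-1}\delta_1\otimes Q_2+Q_1\otimes\delta_2P_2^{-1}\delta_2,$$

and so $\mathrm{tr}(HEHE)\le\theta\sum_a\mathrm{tr}(\Lambda_a\delta_aP_a^{-1}\delta_a)$. Using $P_a^{-1}=I+\Lambda_a$ and $\Lambda_a\succeq Q_a$, we obtain

$$F''\ge\sum_a\mathrm{tr}\Big(\Big(hQ_a^{-1}+\frac{Q_a}{K+1}\Big)\delta_a^2\Big)\ge2\sqrt{\frac h{K+1}}\,\|\delta\|^2. \tag{10}$$

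**Uniqueness.** Fix $J\succ0$ and replace $T$ by $\sqrt t\,T$. All solutions lie in the compact set $J_a\preceq\Lambda_a\preceq J_a+KI$ and are nondegenerate by (10). By the implicit function theorem their number is constant on $t\in[0,1]$, and at $t=0$ it is one. The solution is smooth in $(t,J)$. By (10), it is $O(h^{-1/2})$-Lipschitz in $J$ on the convex set $J\succeq hI$.

**Rates.** For $\ell\ge1$, the iterate $Q^\ell(t,h)$ solves (8) exactly with $J=hI+G(Q^{\ell-1})-G(Q^\ell)$. These increments of $G$ are positive semidefinite, and their squared norms sum to at most $K^2N$. One of the first $\ell$ therefore has squared norm at most $K^2N/\ell$. The Lipschitz bound and monotonicity of the iterates give the first estimate.

As $h\downarrow0$, $Q(t,h)$ decreases to a solution that dominates $Q(t,0)$, and hence equals it. Integrating $\|\partial_hQ\|=O(\sqrt{N/h})$ gives the second estimate. The third follows from $Q(t,0)\preceq Q^\ell(t,0)\preceq Q^\ell(t,h)$ with $h=\ell^{-1/2}$.

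Finally, $\partial_t[t(I+tV)^{-1}]=(I+tV)^{-2}$, so $\|\partial_tG\|\le K\sqrt N$ at fixed $Q$. Thus $\|\partial_tQ(t,h)\|=O(\sqrt{N/h})$. Combining this with the second estimate at $h=|t-t'|$ gives the fourth. ■

We will also use

$$\|T_c(M\otimes M')T_c^\top\|_*\le K\|M\|_*\|M'\|_{op}, \tag{11}$$

with $M$ in either slot. For $M$ of rank one, this holds because contracting $T$ with a unit vector leaves a matrix of Frobenius norm at most $\sqrt K$. The general case follows by singular value decomposition. Either copy of $T$ may be replaced by $T'$.

### 2.2. Scores and trees

Fix $h>0$ and add the auxiliary observations $s_a=\sqrt h\,w_a+\xi_a$, with independent standard Gaussian $\xi_a$. They are removed at the end of Section 2.3.

For a vector-valued polynomial $f$ in $(w_1,w_2,z,\xi_1,\xi_2)$, let $:\!f\!:$ be obtained by replacing each power of a coordinate by the corresponding monic Hermite polynomial. For a coordinate $x$ we have $(x-\partial_x):\!f\!:\,=\,:\!xf\!:$ and $\partial_x:\!f\!:\,=\,:\!\partial_xf\!:$. Write

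$$\langle f,g\rangle=\mathbb E[:\!f\!:\,:\!g\!:^\top],\qquad f\approx g\iff\mathbb E\big\|\mathbb E[:\!f-g\!:\,|\,y,s]\big\|^2=o(N).$$

Let $\pi$ be the joint density of $(w,y,s)$, and let $D_j$ be the derivative in $w_{a,j}$ at fixed $(y,s)$. Then

$$D_j=\partial_{w_{a,j}}-T(e_j,w_b)\cdot\nabla_z-\sqrt h\,\partial_{\xi_{a,j}},\qquad D_j\log\pi=\big[-w_a+T(w_b,z)+\sqrt h\,\xi_a\big]_j.$$

The weighted score $\pi^{-1}D_j(\pi:\!f\!:)$ has conditional mean zero given $(y,s)$, by integration over $w_{a,j}$. The two Hermite identities show that it is the Hermite version of

$$\big[-w_a+T(w_b,z)+\sqrt h\,\xi_a\big]_j\,f+\sum_{l,k}T(e_j,e_l)_k\,z_k\,\partial_{w_{b,l}}f. \tag{12}$$

Our weights are built from trees. A *leaf* is an expression $Mx$, where $M$ is a matrix and $x$ is $w_a$ or $\xi_a$ (colour $a$) or $z$ (colour 3). A *tree* is a leaf or an expression $MT(f,g)$, where $f$ and $g$ are trees of two different colours. The result has the third colour. A root vertex of colour 3 may carry $T'$ in place of $T$.

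Along the sequence of problems, all trees have a bounded number of vertices and matrices of bounded operator norm. A *tree polynomial* is a sum of boundedly many trees of one colour. By (5), the coefficient tensor of a tree is a bounded operator from its leaf indices to its root. If the tree is not a leaf, this tensor has Frobenius norm $O(\sqrt N)$.

Wick's formula [21, Ch. 3] states that, for two trees, $\langle f,g\rangle$ is the sum of the contractions of their coefficient tensors over all bijections between their leaves that match equal variables. Thus $\langle f,g\rangle$ is bounded in operator norm, and it vanishes when the degrees differ. More generally, a homogeneous polynomial of degree $d$ with coefficient tensor $Z$ has $\mathbb E\|:\!f\!:\|^2\le d!\,\|Z\|^2$.

**Proposition 3.** *Assume (3) and (4).*

*(a) In a tree, take two leaves of different colours that are not siblings, and contract their indices with a new copy of $T$. The resulting tensor has Frobenius norm $o(\sqrt N)$.*

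*(b) Let $f,f'$ be tree polynomials of one colour and $g,g'$ of another, and let $c$ be the third colour. Then*
$$\langle T(f,g),T(f',g')\rangle=T_c\big(\langle f,f'\rangle\otimes\langle g,g'\rangle\big)T_c^\top+o(N).$$
*For $c=3$, either root may carry $T'$.*

*Proof.* (a) Let $S_k$ be the slices of $T$ obtained by fixing the index of colour $c$, and put $\Theta_c=\sum_kS_k\otimes S_k$. We claim that

$$\|\Theta_c\|_{op}\le K,\qquad\|\Theta_c\|^2=\|T_cT_c^\top\|^2\le K^2N,\qquad\|\Theta_c\|_{S_4}^4\le\eta N. \tag{13}$$

The first bound is Cauchy-Schwarz applied to $\sum_k\mathrm{tr}\big((M'S_k)(MS_k^\top)\big)$, and the second follows from (5). Both also hold for $T'$.

For the third, $\|\Theta_c\|_{S_4}^4$ is the full contraction of eight copies of $T$ placed at the corners of a cube, where the edges in each direction carry one colour. It is therefore the same for all $c$. For $c=3$ it equals $\beta^4(\sum_i\gamma_i^{-4})^2$ times the sum in (4). This proves (13).

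The new vertex and the path between the two leaves form a ring. The ring has at least three vertices, because the leaves are not siblings. Everything else consists of trees attached to the ring by one index each. These act as bounded linear maps on those indices, so it suffices to bound the bare ring.

The entries of the bare ring have the form $\mathrm{tr}(S^{(1)}_{k_1}M_1S^{(2)}_{k_2}M_2\cdots)$. Its squared norm is therefore

$$\mathrm{tr}\big(\Theta^{(1)}(M_1\otimes M_1)\,\Theta^{(2)}(M_2\otimes M_2)\cdots\big),$$

where each $\Theta^{(j)}$ is some $\Theta_c$ or its transpose, and at most one comes from $T'$. Apply Hölder's inequality with exponent 2 on one factor (the one from $T'$, if present), exponent 4 on two others, and $\infty$ on the rest. The result is $O(N\sqrt\eta)$.

(b) We may assume that $f,f',g,g'$ are trees. The bijections that map the leaves of $f$ onto those of $f'$ give exactly the main term. No other bijection comes from a colour-preserving isomorphism of the two rooted trees. We show that each such bijection contributes $o(N)$.

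Choose two sibling leaves in the first tree. If their images are siblings, the two parent vertices contract to a bounded matrix. Replace both parents by leaves and repeat. The reduced bijection is still not an isomorphism. With only two leaves, every colour-preserving bijection is one. Hence, while at least three leaves remain, we meet siblings whose images are not siblings.

Attach their parent to the second tree. By (a), this gives a tensor of norm $o(\sqrt N)$. The rest of the first tree has norm $O(\sqrt N)$. The contribution is the matrix product of these two tensors, so its nuclear norm is $o(N)$. ■

### 2.3. The weights

Let $Q^\ell$ be the iterates of (8) with $J=hI$, and let $P^\ell,\Omega^\ell,V^\ell,W^\ell$ be the associated matrices. Define tree polynomials $u_a^\ell$ and $g^\ell$ by $u_a^0=w_a$ and

$$
\begin{aligned}
d^\ell&=w_1\otimes w_2-u_1^\ell\otimes u_2^\ell,\qquad g^\ell=W^\ell(z+T_3d^\ell),\\
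u_a^{\ell+1}&=Q_a^{\ell+1}w_a+P_a^{\ell+1}\big(T(u_b^\ell,g^\ell)+\sqrt h\,\xi_a\big).
\end{aligned}\tag{14}
$$

The polynomial $w_a-u_a^1$ is a constant matrix times the ordinary score. Later steps add data-dependent weights.

A *context* $\tau[\cdot]$ is a tree in which the variable at one leaf is replaced by a free slot. Suppose that the slot has colour $a$ and its sibling is a leaf carrying $w_b$, so that $\tau[x]=\tau_0[T(Mx,M'w_b)]$. For a matrix $P$ we then put

$$\tau^\sharp[P]=\tau_0\big[T_3(MP\otimes M')T_3^\top z\big].$$

If the parent of the slot carries $T'$, the left factor is $T_3'$. For every other context we put $\tau^\sharp=0$.

Apply (12) to $f=\tau[e_j]$ and sum over $j$. The derivative term joins the slot to each $w_b$-leaf in turn, through a new copy of $T$. By Proposition 3(a), only a sibling leaf contributes. Hence

$$\tau\big[w_a-T(w_b,z)-\sqrt h\,\xi_a\big]\approx\tau^\sharp[I]. \tag{15}$$

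**Proposition 4.** *Assume (3) and (4). For every fixed $\ell$ and every context whose slot has the appropriate colour,*

$$\tau[w_a-u_a^\ell]\approx\tau^\sharp[P_a^\ell],\qquad\tau[z-g^\ell]\approx0. \tag{16}$$

*Moreover,*

$$\langle u_a^\ell,w_a\rangle=Q_a^\ell,\qquad\langle u_a^\ell,u_a^\ell\rangle=Q_a^\ell+o(N),\qquad\langle g^\ell,g^\ell\rangle=W^\ell+o(N). \tag{17}$$

*Proof.* The claims about $u^0$ are trivial. Assume the claims about $u^\ell$, and drop the index $\ell$.

We have $d=(w_1-u_1)\otimes w_2+u_1\otimes(w_2-u_2)$. The only term of $u_1$ that is a $w_1$-leaf is $Q_1w_1$. Since $P_1\otimes I+Q_1\otimes P_2=\Omega$, the induction hypothesis gives

$$\tau[T_3d]\approx\tau[Vz],\qquad T_3'd\approx T_3'\Omega T_3^\top z. \tag{18}$$

Because $z-g=W(Vz-T_3d)$, this proves $\tau[z-g]\approx0$.

Proposition 3(b), the induction hypothesis and (11) give

$$\langle T_3d,T_3d\rangle=V+o(N),\qquad\langle T(w_1,w_2),T_3d\rangle=V+o(N), \tag{19}$$

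and the corresponding formulas with $T'$ at either root. Thus $\langle g,g\rangle=W(I+V)W+o(N)=W+o(N)$.

Denote step $\ell+1$ by a plus sign. Then

$$w_a-u_a^+=P_a^+\big(w_a-T(w_b,z)-\sqrt h\,\xi_a\big)+P_a^+T(w_b-u_b,z)+P_a^+T(u_b,z-g).$$

Insert this into $\tau$. By (15), the first term gives $\tau^\sharp[P_a^+]$. The second is $\approx0$, because the sibling of $w_b-u_b$ is $z$. The third is $\approx0$ by what was just proved.

The three terms of $u_a^+$ in (14) are orthogonal, and only the first is correlated with $w_a$. Proposition 3(b) and (11) give

$$\langle u_a^+,u_a^+\rangle=(Q_a^+)^2+P_a^+(G_a+hI)P_a^++o(N)=Q_a^++o(N),$$

since $G_a+hI=Q_a^+(P_a^+)^{-1}$. ■

**Proof of Theorem 1(i).** Put $x'=T'(w_1,w_2)=A'\mathrm{vec}(X)$, which equals its own Hermite version. At step $\ell$, let $U=T_3'\Omega T_3^\top$ and

$$\psi=\,:\!T_3'd-Ug\!:.$$

By (16) and (18), $\mathbb E\|\mathbb E[\psi\,|\,y,s]\|^2=o(N)$. By (17) and (19), both $\mathbb E[x'\psi^\top]$ and $\mathbb E[\psi\psi^\top]$ equal $\mathcal M(Q^\ell)+o(N)$, where

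$$\mathcal M(Q)=T_3'\Omega T_3'^\top-UWU^\top.$$

Proposition 1 therefore applies. It also applies to $w_a$, with $\psi=\,:\!w_a-u_a^\ell\!:$ and $M=P_a^\ell$.

By (11), $\|\mathcal M(Q)-\mathcal M(Q')\|_*=O(\sqrt N\|Q-Q'\|)$. Letting $\ell\to\infty$ with the help of (9), we find for every fixed $h>0$ that

$$\mathbb E\,\mathrm{Cov}(x'\,|\,y,s)\succeq\mathcal M(Q(1,h))-o(N),\qquad\mathbb E\,\mathrm{Cov}(w_a\,|\,y,s)\succeq P_a(1,h)-o(N). \tag{20}$$

Discarding $s$ can only increase the error. Let $h\downarrow0$ and use (9) again. The Woodbury identity gives $\mathcal M(Q(1,0))=A'BA'^\top$, which proves the first claim. The second is the case $A'=I/\sqrt{p+q}$. ■

### 2.4. Attainment

The two bounds in (20) control the derivatives of the mutual information in two directions. Together they determine it.

**Proof of Theorem 1(iii).** Let $x=T(w_1,w_2)$, and let $\mathcal I(t,h)$ be twice the mutual information between $w$ and $(\sqrt t\,x+z,s)$. The I-MMSE identity [22] states that $\partial_t\mathcal I$ and $\partial_h\mathcal I$ are the minimum mean square errors (MMSE) of $x$ and $w$.

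Let $\mathcal F(t,h)$ be $F(Q)+h\sum_a\mathrm{tr}\,P_a$ for the tensor $\sqrt t\,T$, evaluated at its critical point $Q(t,h)$. For $h>0$,

$$\partial_h\mathcal F=\sum_a\mathrm{tr}\,P_a,\qquad\partial_t\mathcal F=\mathrm{tr}\,V(I+tV)^{-1}=:\mathcal D(t,h),$$

where $V=T_3\Omega T_3^\top$ is formed with the unscaled tensor. Also $\mathcal F(0,h)=N\log(1+h)=\mathcal I(0,h)$.

Set $\mathcal R=\mathcal I-\mathcal F$. Both partial derivatives of $\mathcal R$ are $O(N)$. Apply (20) to the tensor $\sqrt t\,T$ with $T'=T$. It shows that both derivatives are at least $-o(N)$ at each fixed $(t,h)$ with $h>0$. By dominated convergence, their negative parts integrate to $o(N)$ over bounded intervals.

For any $h_1$, the derivative $\partial_t\mathcal R(t,h_1)$ is at most the MMSE of $x$ given $s$ alone, which is

$$\Big(1-\frac{h_1^2}{(1+h_1)^2}\Big)\|T\|^2\le\frac{2KN}{1+h_1}.$$

So for $0<h<h_1$ and all $t\in[0,1]$,

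$$-o(N)\le\mathcal R(t,h)\le\mathcal R(1,h)+o(N)\le\mathcal R(1,h_1)+o(N)\le\frac{2KN}{1+h_1}+o(N).$$

Let $h_1\to\infty$, and then let $h\downarrow0$ using $|\partial_h\mathcal R|\le N$. This gives

$$\sup_{t\in[0,1]}|\mathcal I(t,0)-\mathcal F(t,0)|=o(N). \tag{21}$$

The case $t=1$ is (iii). ■

**Proof of Theorem 1(ii).** Dominated convergence gives $\mathcal F(t,0)=\int_0^t\mathcal D(t',0)\,dt'$. By (9) and (11), $|\mathcal D(t,0)-\mathcal D(1,0)|=O(N\sqrt{1-t})$. The MMSE decreases in $t$, so (21) yields, for each fixed $\varepsilon\in(0,1)$,

$$\mathrm{mmse}(x\,|\,y)\le\frac{\mathcal I(1,0)-\mathcal I(1-\varepsilon,0)}\varepsilon\le\mathcal D(1,0)+O(N\sqrt\varepsilon)+o(N). \tag{22}$$

Here $\mathcal D(1,0)=\mathrm{tr}(\beta ABA^\top)$. Thus $\beta A(C_\epsilon-B)A^\top$ has trace at most $o(N)$. By (i) with $A'=\sqrt\beta A$, it is positive semidefinite up to $o(N)$. Its nuclear norm is therefore $o(N)$. ■

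**Proof of Theorem 1(iv).** Append the rows $\sqrt{\kappa/(\beta(p+q))}\,I_{pq}$ to $A$. Then (3) holds with $K+\kappa$. The new rows alone have $\eta\le\kappa^4r/(p+q)$. Since $\eta^{1/4}$ is proportional to $\|\sum_kA_k\otimes A_k\|_{S_4}$, the triangle inequality shows that (4) persists.

Let $\tilde B$ be the bound for the enlarged operator. The block of (ii) belonging to the new rows gives $\|C_\epsilon-\tilde B\|_*=o(N(p+q))$. Adding measurements increases every iterate, so $\tilde B\preceq B$. ■

### 2.5. BCRB-II and III

The bounds called BCRB-II and BCRB-III in [1] concern unknown and random hyper-parameters. We keep $\beta$ known. If $\gamma$ is deterministic and unknown, Theorem 1(i) applies as it stands. For random $\gamma$ the bound also remains tight.

**Proposition 5.** *Assume (3), (4) and $p+q\to\infty$. Let the $\gamma_i$ be unknown and i.i.d. from a fixed law on $[1,\infty)$ with $\mathbb E(\log\gamma_i)^2<\infty$. Then Theorem 1 holds with $B$ and $F$ averaged over $\gamma$.*

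*Proof.* Part (i) follows by conditioning on $\gamma$.

A sufficient statistic for $\gamma_i$ is $\log(\|l_i\|^2+\|r_i\|^2)=-\log\gamma_i+\log\chi^2_{p+q}$. It has bounded variance, and $\log\chi^2_{p+q}$ has density $O(\sqrt{p+q})$. Comparing their entropies gives

$$0\le I(X;y)-I(X;y\,|\,\gamma)=I(\gamma;y)\le I(\gamma;L,R)=O(r\log(p+q))=o(N). \tag{23}$$

This holds at every noise level, so (21) remains true with $\mathcal F$ averaged over $\gamma$. The proofs of (ii) and (iv) are then unchanged. ■

## 3. EVALUATION

### 3.1. Operators covered by the theorem

In the following examples we assume (3).

*Weak measurements.* By (13) with unit precisions, $\eta\le K^3\beta r\|A\|_{op}^2$. If the SNR per measurement $\beta r\|A\|_{op}^2$ tends to zero, every operator qualifies.

*Matrix completion.* The sum in (4) counts closed four-step walks in the bipartite graph of observed entries. Let $\beta\asymp1/r$, so that (3) permits degrees of order $r$. Then (4) asks for $o((p+q)r^3)$ such walks. This holds whenever $r\to\infty$ and any two rows share $o(r)$ observed columns. For a uniformly random pattern with $p=q$ and $m\asymp pr$, the expected count is $O(r^4+pr^2)$. Hence $\mathbb E\eta=O(r/p+1/r)$.

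*Gaussian sensing.* Let $p=q$, $m\asymp pr$ and $\beta\asymp1/r$, and let $A$ have i.i.d. $\mathcal N(0,p^{-2})$ entries. By the Gaussian Poincaré inequality, each trace in (4) has variance $O(p^{-4})$. Its mean is $O(1/p)$ and vanishes unless the four indices pair up. Hence $\mathbb E\eta=O(r/p)$.

Condition (4) cannot be dropped. Let $r=\gamma_1=1$, fix $\beta$, and observe the diagonal of a square matrix. The only solution of (6) reached from the identity is $Q=0$, so $B$ is the error of the best linear estimator. A product of two independent Gaussians is not Gaussian, so the posterior mean improves on $B$ by order $N$ in the measured directions.

### 3.2. A closed form and the Gamma hyper-prior

Let $p=q\to\infty$, $r=o(p)$, $m/N\to\alpha$ and $1/(\beta r)\to\Delta$, with $\alpha,\Delta\in(0,\infty)$. The operator is either Gaussian as above, or selects $m$ distinct entries uniformly at random. In the second case we assume $r/\log p\to\infty$. Errors are averaged over the operator.

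For a law $\mu$ on $(0,\infty)$, let $v$ solve

$$v=\Delta+\int\gamma^{-2}\Big[1-\Big(1-\frac{v\gamma^2}{2\alpha}\Big)_+^2\Big]\,d\mu(\gamma). \tag{24}$$

The right side is concave and sublinear in $v$, and positive at zero. The positive solution is therefore unique and continuous in $(\alpha,\Delta)$.

**Proposition 6.** *Consider the setting just described.*

*(a) If the precisions are known, are bounded below by a positive constant, and have empirical law tending to $\mu$, then the posterior mean satisfies*

$$\frac{\mathbb E\|\hat X-X\|^2}{p^2r}\to v-\Delta,\qquad\frac\beta m\,\mathbb E\|A\epsilon\|^2\to1-\frac\Delta v.$$

*(b) Let $r\to\infty$, and let the precisions be unknown and i.i.d. from $\mu=\mathrm{Gamma}(a_0,b_0)$, for any $a_0,b_0>0$. Then the second limit still holds, and the first holds as a lower bound.*

*Proof.* (a) Rescale so that $\gamma_i\ge1$. With probability tending to one, (3) and (4) hold, and the matrices $AA^\top$, $\frac pm\sum_kA_kA_k^\top$ and $\frac pm\sum_kA_k^\top A_k$ are $I+o(1)$ in operator norm. Each fixed iterate of (6) is then $\omega_\ell(\gamma_i)I+o(1)$, where $\omega_0=1$ and

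$$\frac{\omega_{\ell+1}}{1-\omega_{\ell+1}}=\frac{2\alpha\,\omega_\ell}{v_\ell\gamma^2},\qquad v_\ell=\Delta+\int\gamma^{-2}(1-\omega_\ell^2)\,d\mu.$$

Here $v_\ell$ increases to a limit $v$, and $\omega_\ell$ decreases to the largest root $(1-v\gamma^2/(2\alpha))_+$. This gives (24), and (9) justifies exchanging the limits.

Theorem 1(ii) now gives the second limit. The matrix $\Sigma-B$ has rank at most $m$ and operator norm $O(r)$, so its trace is $o(p^2r)$. Theorem 1(i) then gives the lower bound in the first limit.

For the upper bound, add noise to the last $\varepsilon m$ measurements so that their precision becomes $\kappa\beta$. Conditions (3) and (4) persist. The new bound is at most the matrix $\Sigma$ of the first $(1-\varepsilon)m$ measurements. By Theorem 1(ii) and exchangeability, the MMSE of $\mathrm{tr}(A_m^\top X)$ is at most $r(v_\varepsilon-\Delta+o(1))$, where $v_\varepsilon$ solves (24) with $(1-\varepsilon)\alpha$ in place of $\alpha$.

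The derivative of a scalar MMSE in the noise precision is minus the mean squared posterior variance [23]. Deleting measurement $m$ therefore raises this error by at most $\kappa\beta\,\mathbb E(\mathrm{tr}\,A_m^\top X)^4=O(\kappa r)$. Given the other measurements, $A_m$ is either isotropic or uniform over all but $o(p^2)$ entries. So the error after deletion is at least $p^{-2}\mathbb E\|\hat X-X\|^2-o(r)$. Let $\kappa,\varepsilon\to0$.

(b) Reveal $\gamma$ and all components with $\gamma_i<\kappa$. Part (a) applies to the remainder and gives (24) with the integral restricted to $[\kappa,\infty)$. Letting $\kappa\downarrow0$ proves both lower bounds.

Revealing lowers the mutual information by $I(\gamma;y)+I(L_\kappa,R_\kappa;y\,|\,\gamma)$, where $L_\kappa,R_\kappa$ are the revealed columns. The first term is $o(N)$, as in (23). The second is at most the information in $y$ about $L_\kappa$ given $\gamma$ and all other factors, plus the same quantity for $R_\kappa$. Both are linear Gaussian channels. Hadamard's and Jensen's inequalities bound their sum by

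$$pr\int_0^\kappa\log\big(1+\beta m\gamma^{-2}/p\big)\,d\mu(\gamma).$$

This is an arbitrarily small multiple of $N$ when $\kappa$ is small.

Now apply the first inequality of (22). The I-MMSE identity is used conditionally on the noisier observation, under which all moments are finite. Let $p\to\infty$, then $\kappa\to0$, then $\varepsilon\to0$. Continuity of $v$ in $\Delta$ gives the upper bound in the second limit. ■

The BCRB-III of [1] requires $a_0>2$, whereas the simulations there associate low numerical rank with small $a_0$. Part (b) gives a finite bound for every $a_0>0$, and it is exact in the measured directions.

### 3.3. Comparison with the earlier BCRB

For unit precisions the SNR is $1/\Delta$, and Proposition 6(a) gives the normalized error

$$\mathrm{NMSE}\to1-\Big(\alpha-\sqrt{(\alpha-1)^2+\Delta}\Big)_+^2.$$

For matrix completion in the same limit, Proposition 3 of [1] evaluates to $2/(1+2\alpha/\Delta)$. This exceeds one when $\Delta>2\alpha$, so as printed it is not a valid bound at low SNR. At high SNR it is loose. For $\alpha=1$ and an SNR of 20 dB it equals about $0.010$, while the Bayes error is $0.19$. This gap of almost 13 dB cannot be closed by any estimator.

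## 4. CONCLUSION

Under the SNR condition (3) and the four-cycle condition (4), the iteration (6) gives an asymptotic BCRB for a given sensing operator. The posterior mean attains it in the measured directions, and the same fixed point gives the mutual information. The bound is attained for the whole matrix in the settings of Theorem 1(iv) and Proposition 6(a).

We give no explicit rate in $\eta$, so the results do not apply directly to small examples such as the $10\times10$ experiment in [1]. We also do not prove that a polynomial-time estimator attains the bound.
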